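# How Many Presentation Orders Does a Win-Rate Leaderboard Need? Limits of Balanced Designs under Markov AI Judges

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Ding (2026) model a batched AI judge by a Markov generalized linear mixed model. They show that a randomly relabelled Williams square removes the design variance of win rates when all $V$ items have equal quality. We determine how much any choice of presentation orders can achieve when qualities differ. Fix any first-order judge in their model with a nonzero serial effect. For expected win rates to select the best item in every pool, $2^V$ distinct orders are necessary and sufficient, up to polynomial factors. For large $V$ and a polynomial number $N$ of orders, the smallest quality gap that guarantees correct selection has exact order $\min\{1,\sqrt{V/N}\}$, and random orders attain it. If also $N\ge V$, every exchangeable randomized design has design variance at least $c/N$ on some pool. The last two lower bounds use pools containing nearly unanimous items. Exact selection also needs exponentially many orders under deeper memory, provided all lag coefficients are nonzero and share a sign.

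## 1 Introduction

When a large language model rates several items in one prompt, each verdict can depend on the verdicts before it. Evaluators respond by presenting the items in several orders and ranking them by their average rating, or *win rate*. The orders are often fixed once and reused, for example through a Latin square or a published random seed. Repeated calls then remove the judge's sampling noise, but they leave whatever advantage the chosen orders give to particular items.

Classical design theory suggests that a short list of orders should remove this advantage. Williams (1949) balances the preceding item with $V$ orders when $V$ is even, and balances additive effects of all preceding items with $V(V-1)$ orders when $V$ is a prime power. Ollis (2021) gives further designs for longer lags. For AI evaluation, Yuan and Yuan (2026) show that Williams squares cancel slot, cycle and neighbor effects. Fitas (2026) finds that the gain from balancing neighbors can be offset by residual order effects.

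Li and Ding (2026) study the problem under an explicit model, in which a rating depends on the preceding *rating* through a logistic link. With fresh randomization, they prove that win rates select the best item under a separation of order $1/V$ on the probability scale. They also prove that a Williams design has smaller variance than random shuffling when qualities are nearly equal. For a fixed square, their error bound does not decrease with $V$, and they observe that reusing one random order is not covered by their theory. This leaves open whether a better square, or a moderately longer list, could replace fresh randomization.

We show that it cannot. The preceding rating depends on its own predecessor, so even a first-order judge responds to whole runs of items. For *exact selection*, every possible run must be balanced, which takes about $2^V$ orders. For *selection up to a margin*, no list of polynomial length improves on random orders by more than a constant factor in the worst case. The same argument limits the variance reduction available from any exchangeable design of polynomial size.

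The closest combinatorial precedent is the theory of min-wise independent permutations (Broder et al., 2000), from which we borrow the counting, divisibility and convexity arguments. Uribarri and Matakos (2026) give related lower bounds for exact Shapley values. In those problems an exact averaging property is prescribed. Here we ask only that the best item win, and exact balance follows. The rate $\sqrt{V/N}$ is familiar from hypergraph discrepancy (Erdős and Spencer, 1972). Our setting adds the difficulty that runs of different lengths may cancel, which we handle with a nested form of the Riesz products of Salem and Zygmund (1947); see also Blei (2001).

Section 2 sets out the model. Sections 3 and 4 treat exact and approximate selection, and Section 5 considers deeper memory. Section 6 gives an example and Section 7 discusses the implications. All proofs are in the Supplementary Material.

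## 2 The Working Model and Its Win Rates

### 2.1 Judges and schedules

A *pool* is a vector $\theta\in\mathbb R^V$ of item qualities, with $V\ge3$. A batch presents every item once, in an order $\pi$. In the model of Li and Ding (2026), the binary rating in slot $j$ satisfies

$$
\Pr(Y_j=1\mid u,Y_1,\dots,Y_{j-1})=\sigma\Big(\theta_{\pi(j)}+\sum_{l=1}^K\beta_lY_{j-l}+\gamma\mathbf 1\{j=1\}+u\Big). \tag{1}
$$

Here $\sigma(t)=1/(1+e^{-t})$, $Y_j=0$ for $j\le0$, and $u\sim\mathcal N(0,\sigma_b^2)$ is drawn independently for each batch. The cold-start effect $\gamma$ and the variance $\sigma_b^2\ge0$ are arbitrary throughout.

**Assumption 1 (First-order judge).** $K=1$ and $\beta:=\beta_1\ne0$.

A *schedule* is a probability distribution $\mu$ on orders, and $|\mu|$ is the size of its support. Let $p_v(\mu)$ be the acceptance probability of item $v$ when $\pi\sim\mu$. This is the limit of its empirical win rate when orders are reused in the proportions $\mu$. It is also the conditional mean of that win rate in any experiment whose realized orders have empirical distribution $\mu$.

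Write $U$ for the uniform distribution on all orders and $G(t)=\mathbb E\,\sigma(t+u)$. The following elementary fact makes $U$ the benchmark.

**Proposition 1.** *Under (1), there is $c>0$, depending only on the judge, such that $\theta_a>\theta_b$ implies*
$$p_a(U)-p_b(U)\ge c\{G(\theta_a)-G(\theta_b)\}>0.$$

### 2.2 Expansion over runs

Under Assumption 1, put
$$
B(t)=\sigma(t),\qquad A(t)=\sigma(t+\beta)-\sigma(t),\qquad D(t)=\sigma(t+\gamma)-\sigma(t).
$$
The function $A$ has the sign of $\beta$ everywhere, and $|A|\le\tau:=\tanh(|\beta|/4)<1$. Write $A_v=A(\theta_v+u)$, define $B_v$ and $D_v$ likewise, and set $A_S=\prod_{i\in S}A_i$.

For distinct items $w,v$ and a set $S$ of other items, let $\omega(w,S,v)$ be the $\mu$-probability that $w$ precedes $v$ and the items between them are exactly those of $S$. Let $\omega^\circ(w,S,v)$ be the probability that this happens with $w$ in the first slot. Let $f_v$ be the probability that $v$ is first.

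Given $u$ and $\pi$, the slotwise acceptance probabilities obey $P_1=B_{\pi(1)}+D_{\pi(1)}$ and $P_j=B_{\pi(j)}+A_{\pi(j)}P_{j-1}$. This recurrence is also used by Li and Ding (2026). Iterating it and averaging gives

$$
p_v(\mu)=\mathbb E_u\big[B_v+f_vD_v+A_vq_v\big],\qquad
q_v=\sum_{w,S}\big\{\omega(w,S,v)B_w+\omega^\circ(w,S,v)D_w\big\}A_S. \tag{2}
$$

The quantity $q_v$ is the probability, given $u$, that $v$ follows an acceptance. A Williams square equalizes the $f_v$ and the $\omega(w,\varnothing,v)$.

## 3 Task 1: Exact Selection

Let $I$ be a nonempty open interval, however short. Call $\mu$ *reliable on $I$* if, in every pool in $I^V$ with a unique best item, no other item has a larger value of $p_v(\mu)$. Consider the following balance conditions, each required for all $(w,S,v)$:

$$
\omega(w,S,v)=\Big\{V\binom{V-1}{|S|}\Big\}^{-1}, \tag{3}
$$
$$
\omega^\circ(w,S,v)=\frac{|S|!\,(V-2-|S|)!}{V!}. \tag{4}
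$$

Both hold for $U$.

**Theorem 1 (Reliability forces balance over all runs).** *Let Assumption 1 hold.*

*(i) If $\mu$ is reliable on $I$, then (3) holds. If also $\gamma\notin\{0,\beta\}$, then (4) holds.*

*(ii) If (3) and (4) hold, then $p_v(\mu)=p_v(U)$ for all items and pools. In particular, $\mu$ ranks every pool correctly.*

For $\gamma\notin\{0,\beta\}$ this characterizes the reliable schedules. A schedule that finds the leader among nearly equal items must reproduce the full random shuffle on every pool.

**Corollary 1.** *Under Assumption 1, the smallest support size $N^*(V)$ of a schedule reliable on $I$ satisfies*
$$
V\binom{V-1}{\lfloor (V-1)/2\rfloor}\le N^*(V)\le V^22^{V-1}.
$$
*If the empirical distribution of a finite list of orders is reliable on $I$, then the length of the list is a multiple of $\operatorname{lcm}(1,\dots,V)=e^{(1+o(1))V}$.*

Li and Ding (2026) use pools of sizes $6$ and $30$. These need at least $60$ and $2.3\times10^9$ distinct orders, respectively.

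Drawing a short schedule at random and then reusing it does not restore exact consistency. Each unreliable schedule fails on an open set of pools, and hence on a pool with rational entries. By countability, some fixed pool is then misjudged with positive probability, however many calls are made.

## 4 Task 2: Selection up to a Margin

### 4.1 The optimal margin

An evaluator may accept errors between items that are almost tied. The next result determines how large a gap is needed with $N$ orders. Put
$$
\rho=\min\{1,\sqrt{V/N}\}.
$$

**Theorem 2 (Sharp margin).** *Let Assumption 1 hold and fix an integer $k\ge1$. There are positive constants $c,C,V_0$, depending only on the judge and $k$, with the following properties.*

*(i) Suppose $V\ge V_0$ and $|\mu|\le N\le V^k$. Among the pools with $\max_v|\theta_v|\le C+\log(1/\rho)$:*

- *there is one whose best item leads every other item in quality by at least $c\rho$, but does not maximize $p_v(\mu)$;*
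- *there is one with $\theta_a=\theta_b=0$ and $|p_a(\mu)-p_b(\mu)|\ge c\rho$ for some $a,b$.*

*(ii) For any $V$ and $N$, let $\mu$ be the empirical distribution of $N$ independent uniform orders. With probability at least $1-e^{-V}$, simultaneously for all pools and pairs, $\theta_a-\theta_b>C\rho$ implies $p_a(\mu)>p_b(\mu)$.*

Every Latin square therefore makes errors of constant size on a bounded pool, whatever additional balance it has. The fixed-square bound of Li and Ding (2026) cannot be replaced by one that vanishes as $V$ grows. The classical designs with $V(V-1)$ orders need a quality gap of order at least $V^{-1/2}$. Resolving quality gaps of order $1/V$ in all pools takes $\Theta(V^3)$ orders.

The proof uses items that are almost always accepted or almost always rejected. Such an item erases the judge's memory, so the win rate of $v$ depends only on the run leading from the last such item to $v$. If all win rates were too accurate, these runs would have nearly the same distribution for all $v$. The number of distinct runs would then grow by a factor of order $V$ with each added slot, which a polynomial list cannot sustain.

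### 4.2 Design variance under randomization

The pool in Theorem 2(i) depends on the schedule. We now fix the pool before the schedule is drawn. Call a random schedule *exchangeable* if its law is invariant under relabelling the items. The *design variance* of a contrast is $\operatorname{Var}_\mu\{p_a(\mu)-p_b(\mu)\}$. It is at most $1/N$ for $N$ independent shuffles. For a relabelled Williams square it is zero when all qualities are equal.

**Theorem 3 (Design variance cannot be removed).** *Let Assumption 1 hold and fix an integer $k\ge1$. There are positive constants $c,C,V_0$, depending only on the judge and $k$, such that the following holds for $V\ge V_0$ and $V\le N\le V^k$. For every exchangeable random schedule with $|\mu|\le N$, there is a pool with $\max_v|\theta_v|\le C+\frac12\log N$ and two items $a,b$ of quality $0$ such that*
$$
\operatorname{Var}_\mu\{p_a(\mu)-p_b(\mu)\}\ge c/N.
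$$

Stacking independent copies of a block divides this variance by the number of copies. Thus, at every budget, designs built from blocks of between $V$ and $V^k$ batches improve the worst-case design variance of the shuffle by at most a constant factor.

## 5 Judges with Deeper Memory

The exponential cost of exact selection persists beyond first order.

**Theorem 4.** *Under (1), suppose that $\beta_1,\dots,\beta_K$ are nonzero and have the same sign. There are $c>0$ and $V_0$, depending only on the judge, such that for $V\ge V_0$ every schedule reliable on $I$ has $|\mu|\ge e^{cV}$. Some schedule with $|\mu|\le V(2^K+2)^V+1$ ranks every pool correctly.*

The sign condition holds for both fitted lag-3 kernels in the simulations of Li and Ding (2026).

## 6 Example: The Cyclic Williams Square

Let $V\ge8$ be even and label the items modulo $V$. The cyclic Williams square consists of the $V$ translates of $(0,1,-1,2,-2,\dots,V/2)$. In every row, the item two slots before $v$, if there is one, is $v-1$ or $v+1$.

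Take $a=0$ and $b=V/2$. Send the qualities of $a\pm1$ to $+\infty$ and those of $b\pm1$ to $-\infty$, and give all other items quality $-\beta/2$. In all but at most six rows, $a$ follows an ordinary item that itself follows an acceptance. The same is true of $b$, with a rejection in place of the acceptance. The recurrence gives
$$
p_a(\mu)-p_b(\mu)=\mathbb E\big[A(u-\beta/2)^2\big]+O(1/V).
$$
Li and Ding (2026) report $\beta=-1.055$ and $\sigma_b^2=0.418$ for Claude Haiku 4.5. At these values the expectation is about $0.057$. In an arbitrarily large pool, four items can thus separate two equal items by more than five percentage points. Theorem 2 shows that changing the square cannot eliminate errors of constant size.

## 7 Discussion and Practical Guidelines

A judge with one step of memory in its ratings has unbounded memory in the items it has seen. Classical balance controls only the shortest runs, so its benefit for win rates on general pools is limited to constant factors. An evaluator who ranks by win rates should spend additional calls on new orders. The orders should also be drawn after the items are submitted, since a known schedule can be exploited by the choice of pool.

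These limits concern averaging, and other estimators can avoid them. In any Latin square, for example, the first-slot acceptance probabilities $G(\theta_v+\gamma)$ rank the items correctly, although using only these discards most ratings. Our results therefore give a further reason to fit a model when orders must be reused.

Several questions remain. We have not optimized the constants, which may be small for realistic judges. The pools in Theorems 2 and 3 have a logarithmically growing range, and we do not know whether a fixed range suffices in general. The optimal margin between polynomial and exponential $N$, and under deeper memory, is also open.

---

# Supplementary Material

**Summary.** Section A proves the results on exact selection. Section B proves the margin and variance bounds, and Section C treats deeper memory. The constants $c,C>0$ may change between lines and depend only on the judge and on $k$.

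## A Proofs for Sections 2 and 3 (exact selection)

We repeatedly use $e^{-|s|}\sigma'(t)\le\sigma'(t+s)\le e^{|s|}\sigma'(t)$, which follows from $|\sigma''|\le\sigma'$. The same inequalities hold for $G'$.

### A.1 Proof of Proposition 1

Pair each order having $a$ in slot $i$ and $b$ in slot $j>i$ with the order that exchanges them. Generate their ratings $Y$ and $Y'$ from the same $u$ and the same uniform variable in each slot. The histories agree before slot $i$, so $Y_i\ge Y_i'$. The two orders together contribute the expectation of
$$
W=(Y_i-Y_i')+(Y_j'-Y_j)
$$
to the difference between $a$ and $b$.

If $Y_i=Y_i'$, the histories agree before slot $j$, so $Y_j'\ge Y_j$ and $W\ge0$. If $Y_i>Y_i'$, then $W\ge1$ unless $(Y_j,Y_j')=(1,0)$, in which case $W=0$. Since $\theta_b<\theta_a$, this exception has conditional probability at most $\tau_K:=\tanh(\sum_l|\beta_l|/4)<1$. Hence
$$
\mathbb EW\ge(1-\tau_K)\Pr(Y_i>Y_i')\ge(1-\tau_K)\,e^{-|\gamma|-\sum_l|\beta_l|}\{G(\theta_a)-G(\theta_b)\}.
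$$
Averaging over the pairs of orders proves the claim. ∎

### A.2 Ties and the batch effect

Let $p_v^0$ denote $p_v(\mu)$ computed with $u=0$, viewed as a function of $\theta$.

**Lemma 1.** *Under (1), if $\mu$ is reliable on $I$, then $p_a^0(\theta)=p_b^0(\theta)$ for every $\theta\in\mathbb R^V$ with $\theta_a=\theta_b$.*

*Proof.* Suppose first that $\theta\in I^V$ and that $\theta_a=\theta_b$ exceeds all other qualities. Raising either one slightly makes it the unique best item, so continuity gives $p_a=p_b$. Such pools form a relatively open subset of the hyperplane $\{\theta_a=\theta_b\}$.

The function $\sigma$ is bounded and holomorphic on $|\operatorname{Im}t|<\pi/2$, so $p_a-p_b$ is real-analytic in $\theta$. It therefore vanishes on the whole hyperplane.

For $\theta$ in the hyperplane, the function $h(s)=(p_a^0-p_b^0)(\theta+s\mathbf 1)$ is bounded and continuous, and $\mathbb E\,h(s+u)=0$ for all $s$. If $\sigma_b>0$, completeness of the normal location family gives $h=0$. If $\sigma_b=0$, this is immediate. ∎

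### A.3 Proof of Theorem 1

Part (ii) follows from (2) and Proposition 1, because $f_w=\sum_v\omega^\circ(w,\varnothing,v)$.

For part (i), set $u=0$ and $\theta_a=\theta_b=t$. Lemma 1 and (2) give
$$
0=(f_a-f_b)D(t)+A(t)\{H_0+A(t)H_1+B(t)H_2+D(t)H_3\}, \tag{5}
$$
where, with $w$ and $S$ avoiding $a$ and $b$,
$$
\begin{aligned}
H_0&=\sum_{w,S}\big[\{\omega(w,S,a)-\omega(w,S,b)\}B_w+\{\omega^\circ(w,S,a)-\omega^\circ(w,S,b)\}D_w\big]A_S,\\
H_2&=\sum_S\{\omega(b,S,a)-\omega(a,S,b)\}A_S.
\end{aligned}
$$
The sum $H_1$ is $H_0$ with its two triples replaced by $(w,S\cup\{b\},a)$ and $(w,S\cup\{a\},b)$. The sum $H_3$ is $H_2$ with $\omega^\circ$ in place of $\omega$. None of these sums depends on $t$.

*Step 1 (the first slot).* Send all other qualities to $-\infty$. Then $H_0,H_1\to0$, and (5) gives $(f_a-f_b)D(t)=O(e^{2t})$ as $t\to-\infty$. If $\gamma\ne0$, then $D(t)\sim(e^\gamma-1)e^t$, so $f_a=f_b$. If $\gamma=0$, then $D=0$. In both cases the first term of (5) vanishes identically. Since $A(t)\ne0$, so does the expression in braces.

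*Step 2 (comparing coefficients).* As rational functions of $e^t$, the functions $B$, $B+A$ and $B+D$ have their only poles at $-1$, $-e^{-\beta}$ and $-e^{-\gamma}$, respectively. Thus $1,A,B$ are linearly independent. Either $D$ is independent of them, or $D=0$, or $D=A$.

In all three cases we may compare coefficients of products of these functions, one for each variable. The coefficients of $B_wA_S$, of $A(t)B_wA_S$ and of $B(t)A_S$ in the braces give
$$
\begin{aligned}
\omega(w,S,a)&=\omega(w,S,b),\\
\omega(w,S\cup\{b\},a)&=\omega(w,S\cup\{a\},b),\\
\omega(b,S,a)&=\omega(a,S,b).
\end{aligned}\tag{6}
$$
If $\gamma\notin\{0,\beta\}$, the corresponding products containing $D$ give the same identities for $\omega^\circ$.

*Step 3 (symmetry).* The second identity shows that $\omega(w,S,v)$ depends only on $w$ and $S\cup\{v\}$. The first allows any element of $S\cup\{v\}$ to be replaced by an outside item other than $w$. Hence $\omega(w,S,v)$ depends only on $w$ and $|S|$, and the third identity removes the dependence on $w$.

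There are $V(V-1)\binom{V-2}{m}$ triples with $|S|=m$, and each order realizes $V-m-1$ of them. This gives (3). Each order realizes exactly one such triple starting in the first slot, which gives (4) when $\gamma\notin\{0,\beta\}$. ∎

### A.4 Proof of Corollary 1

For $0\le m\le V-2$, every order realizes a triple with $|S|=m$. By (3), its weight is at most $1/\{V\binom{V-1}{m}\}$. This proves the lower bound.

The pair $(\omega,\omega^\circ)$ has $V(V-1)2^{V-1}$ coordinates and is linear in $\mu$. By Carathéodory's theorem, its value at $U$ is attained by a schedule with at most $V(V-1)2^{V-1}+1$ orders. Theorem 1(ii) gives the upper bound.

For a list of length $n$, each $n\,\omega(w,S,v)$ is an integer. Hence $V\binom{V-1}{m}=(m+1)\binom V{m+1}$ divides $n$ for $0\le m\le V-2$. In particular, each of $1,\dots,V$ divides $n$. The asymptotic size of their least common multiple is given by the prime number theorem. ∎

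## B Proofs for Section 4 (margins and design variance)

### B.1 An inequality for sparse sets of coefficients

For a finite set $\Omega$ and $y\in\{-1,1\}^\Omega$, write $y^T=\prod_{j\in T}y_j$. For a function $\varphi$ on this cube, write $\widehat\varphi(T)=\mathbb E[\varphi(y)y^T]$ with $y$ uniform.

**Lemma 2.** *For each integer $m\ge0$ there is $K_m\ge1$ with the following property. For every family $\mathcal E$ of $n$ subsets of $\Omega$ of size $m$, and every $s:\mathcal E\to[-1,1]$, there is a real function $\varphi$ such that*
$$
\|\varphi\|_\infty\le K_m\sqrt n,\qquad \max_T|\widehat\varphi(T)|\le K_m,\qquad \widehat\varphi(T)=s(T)\mathbf 1\{T\in\mathcal E\}\ \text{ for }|T|\le m.
$$

*Proof.* If $m=0$ or $n=0$, take a constant. Otherwise we use induction on $m$, and write $K'=K_{m-1}$.

Call an element *heavy* if it lies in more than $n^{1-1/(2m)}$ members of $\mathcal E$. There are at most $mn^{1/(2m)}$ heavy elements, so at most $m^m\sqrt n$ members consist entirely of them. Let $\varphi_*$ be the sum of $s(T)y^T$ over those members. In every remaining member $T$, choose an element $j(T)$ that is not heavy.

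Fix $J\subseteq\Omega$. For $j\in J$, let $\mathcal E_j$ consist of the sets $T\setminus\{j\}$ with $j(T)=j$ and $T\cap J=\{j\}$. The sizes $n_j=|\mathcal E_j|$ satisfy $n_j\le n^{1-1/(2m)}$ and $\sum_jn_j\le n$. Apply the induction hypothesis on $\Omega\setminus J$ to $\mathcal E_j$, with the inherited values $s(T)$, to obtain $\varphi_j$. The functions $\psi_j=\varphi_j/(K'\sqrt n)$ satisfy
$$
|\psi_j|\le n^{-1/(4m)},\qquad \sum_{j\in J}\psi_j^2\le1.
$$

Choose a finite signed measure $\nu$ on $[0,1]$ with $\int t^r\,d\nu=\mathbf 1\{r=1\}$ for $0\le r\le2m$. Such a measure exists because Vandermonde matrices are invertible. Its total variation $\|\nu\|\ge1$ depends only on $m$. Define
$$
\Phi_J=K'\sqrt n\int\operatorname{Im}\prod_{j\in J}(1+\mathrm i\,t\,y_j\psi_j)\,d\nu(t).
$$
The product has modulus at most $e^{1/2}$, so $\|\Phi_J\|_\infty\le e^{1/2}K'\|\nu\|\sqrt n$. Expanding it gives
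$$
\Phi_J=\sum_{j\in J}y_j\varphi_j+K'\sqrt n\sum_{Q\subseteq J,\ |Q|>2m}\alpha_{|Q|}\,y^Q\prod_{j\in Q}\psi_j,\qquad |\alpha_r|\le\|\nu\|.
$$

The $\psi_j$ depend only on coordinates outside $J$. Thus the Fourier coefficient at $T$ comes only from the term indexed by $T\cap J$. It is at most $K'$ in modulus when $|T\cap J|=1$. When $|T\cap J|>2m$, it is at most $K'\sqrt n\,\|\nu\|\,n^{-1/2}=K'\|\nu\|$. Otherwise it is zero. For $|T|\le m$, it equals $s(T)$ if $T$ is a remaining member with $T\cap J=\{j(T)\}$, and is zero otherwise.

For uniformly random $J$, the event $T\cap J=\{j(T)\}$ has probability $2^{-m}$. Hence $\varphi=\varphi_*+2^m\,\mathbb E_J\Phi_J$ has all the required properties. ∎

Let $X_\lambda$ be a random subset containing each element independently with probability $\lambda$.

**Lemma 3.** *Let $g(X)=\sum_{S\subseteq X}z(S)$, with real coefficients $z(S)$. For every family $\mathcal E$ of sets of size $m$ and every $0<\lambda\le1/2$,*
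$$
\sum_{S\in\mathcal E}|z(S)|\le K_m\lambda^{-m}\sqrt{|\mathcal E|}\;\mathbb E|g(X_\lambda)|+2^{m+1}K_m\lambda\sum_S|z(S)|.
$$

*Proof.* Take $\varphi$ from Lemma 2 with $s=\operatorname{sign}z$. Draw $y$ uniformly, and then include each $j$ in $X$ independently with probability $\lambda(1+y_j)$. The set $X$ has the law of $X_\lambda$, and
$$
\mathbb E[\varphi(y)g(X)]=\sum_Sz(S)\lambda^{|S|}\sum_{T\subseteq S}\widehat\varphi(T).
$$
Sets of size below $m$ contribute zero, and sets of size $m$ contribute $\lambda^m\sum_{S\in\mathcal E}|z(S)|$. Each larger set contributes at most $K_m(2\lambda)^{m+1}|z(S)|$ in modulus. The left side is at most $K_m\sqrt{|\mathcal E|}\,\mathbb E|g(X_\lambda)|$. ∎

### B.2 Short schedules have unbalanced runs

Fix sequences $(\kappa_m)_{m\ge0}$ and $(\kappa_m')_{m\ge0}$ with $\kappa_m\ne0$ and $|\kappa_m|,|\kappa_m'|\le\tau^m$. Set $\omega(w,S,v)=0$ unless $\{w\}$, $S$ and $\{v\}$ are disjoint, and put
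$$
d_w^{ab}(S)=\omega(w,S,a)-\omega(w,S,b).
$$
When $S\cup\{w\}$ avoids $a$ and $b$, define
$$
z_w^{ab}(S)=\kappa_{|S|}\,d_w^{ab}(S)+\kappa'_{|S|}\{\omega(w,S\cup\{b\},a)-\omega(w,S\cup\{a\},b)\},
$$
and set $z_w^{ab}(S)=0$ otherwise. Write $\operatorname{avg}$ for the average over ordered pairs $a\ne b$, and let
$$
g_w^{ab}(X)=\sum_{S\subseteq X}z_w^{ab}(S),\qquad
\Delta(\lambda)=\operatorname{avg}\sum_w\mathbb E|g_w^{ab}(X_\lambda)|,\qquad
\Delta=2\int_0^{1/2}\Delta(\lambda)\,d\lambda.
$$

**Proposition 2.** *There are $c_0>0$ and $V_0$, depending only on the two sequences and $k$, such that $\Delta\ge c_0\rho$ whenever $V\ge V_0$ and $|\mu|\le N\le V^k$.*

*Proof.* Put $n=\max\{1,N/V\}=\rho^{-2}$. If the claim fails, there is a sequence of schedules with $V\to\infty$ and $\sqrt n\,\Delta\to0$. Along a subsequence, $\sqrt n\,\Delta(\lambda)\to0$ for almost every $\lambda\in(0,1/2)$. We work along this subsequence and use only such $\lambda$.

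An order realizes at most one triple $(w,S,v)$ with given $v$ and $|S|$. Therefore
$$
\sum_{w,S}|z_w^{ab}(S)|\le \frac4{1-\tau}. \tag{7}
$$
At size $m$, the quantities $z_w^{ab}$ and $\kappa_md_w^{ab}$ differ only through orders in which $a$ and $b$ are at most $m+2$ slots apart. Hence, for fixed $m$,
$$
\operatorname{avg}\sum_{w}\sum_{|S|=m}|z_w^{ab}(S)-\kappa_md_w^{ab}(S)|=O(1/V). \tag{8}
$$

*Step 1 (each lag is nearly balanced).* Let
$$
e_m=\operatorname{avg}\sum_w\Big|\sum_{|S|=m}z_w^{ab}(S)\Big|.
$$
Since $\mathbb E\,g_w^{ab}(X_\lambda)=\sum_S\lambda^{|S|}z_w^{ab}(S)$, the bound (7) gives
$$
e_m\le\lambda^{-m}\Big\{\Delta(\lambda)+\sum_{j<m}e_j\Big\}+\frac{4\lambda}{1-\tau}.
$$
Letting $V\to\infty$ and then $\lambda\to0$ shows, by induction, that $e_m\to0$ for every $m$.

Put $L_m(w,v)=\sum_{|S|=m}\omega(w,S,v)$. By (8), $\operatorname{avg}\sum_w|L_m(w,a)-L_m(w,b)|\to0$. We also have $\sum_bL_m(w,b)\le1$. Jensen's inequality in $b$ therefore gives
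$$
\frac1V\sum_{a,w}\Big(L_m(w,a)-\frac1{V-1}\Big)_+\to0. \tag{9}
$$

*Step 2 (whole runs are nearly balanced).* Fix $m$ and $R\ge1$. Call $w$ *crowded for $a$* if $\omega(w,S,a)>0$ for more than $Rn$ sets $S$ of size $m$. At most $N/(Rn)\le V/R$ items are crowded for $a$.

Consider
$$
\delta_m=\operatorname{avg}\sum_w\sum_{|S|=m}|d_w^{ab}(S)|.
$$
The inner sum is at most $L_m(w,a)+L_m(w,b)$. By (9), the items crowded for $a$ or $b$ contribute at most $4/R+o(1)$ to $\delta_m$.

For every other $w$, at most $2Rn$ sets of size $m$ have $d_w^{ab}(S)\ne0$. Apply Lemma 3 to this family and to $g_w^{ab}$. Summing over $w$ and using (7) and (8), we obtain
$$
\delta_m\le\frac4R+o(1)+\frac{K_m}{|\kappa_m|}\Big\{\lambda^{-m}\sqrt{2Rn}\,\Delta(\lambda)+\frac{2^{m+3}\lambda}{1-\tau}\Big\}.
$$
Let $V\to\infty$, then $\lambda\to0$ and $R\to\infty$. It follows that $\delta_m\to0$ for every $m$.

*Step 3 (there are too few runs).* For a set $T$ of size $r\ge1$, let $Q_r(T,v)$ be $1/V$ times the probability that the $r$ items immediately before $v$ form $T$. Let $W_r(T)=\sum_vQ_r(T,v)$. Since $Q_r(T,v)=V^{-1}\sum_{w\in T}\omega(w,T\setminus\{w\},v)$,
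$$
\sum_{T,v}\big|Q_r(T,v)-W_r(T)/V\big|\le\delta_{r-1}.
$$
Classifying a run by its last item gives
$$
W_{r+1}(T)\le\sum_{v\in T}Q_r(T\setminus\{v\},v).
$$
Define $E_r=\sum_T(W_r(T)-r!\,V^{-r})_+$. The last two displays imply $E_{r+1}\le E_r+\delta_{r-1}$. Since $E_1=0$, we have $E_r\to0$ for each fixed $r$.

The measure $W_r$ has total mass $1-r/V$ and is supported on at most $NV\le V^{k+1}$ sets. Taking $r=k+2$ gives
$$
1-\frac rV\le \frac{r!}{V}+E_r\to0,
$$
a contradiction. ∎

### B.3 Proof of Theorem 2(i)

*A random pool.* We temporarily allow infinite qualities. Draw a uniform pair $a\ne b$, a uniform $\lambda\in(0,1/2)$, a set $X=X_\lambda$, and independent fair bits $\xi_w$. For $w\notin\{a,b\}$, set
$$
\theta_w=\begin{cases}0,&w\in X,\\ +\infty,&w\notin X,\ \xi_w=1,\\ -\infty,&w\notin X,\ \xi_w=0.\end{cases}
$$
In the last two cases $A_w=D_w=0$ and $B_w=\xi_w$. Thus (2) is an affine function of $\xi$.

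Put $\Sigma=\sum_{w\notin X}|g_w^{ab}(X)|$. The value of $g_w^{ab}(X)$ does not depend on whether $w\in X$, so Proposition 2 gives
$$
\mathbb E\Sigma\ge\Delta/2\ge c_0\rho/2. \tag{10}
$$

Suppose the infinite qualities are replaced by finite ones of the same sign and modulus at least $t$. Given $u$, each transition probability changes by at most $Ce^{|u|-t}$. The recurrence contracts earlier errors by the factor $\tau$. Hence, uniformly in $V$ and $\mu$,
$$
q_v\text{ changes by at most }Ce^{|u|-t},\qquad p_v\text{ changes by at most }Ce^{-t}. \tag{11}
$$

*Two tied items.* Set $\theta_a=\theta_b=0$. Take $\kappa_m=\mathbb E[A(u)^{m+1}]$ and $\kappa_m'=\kappa_{m+1}$. These are nonzero because $A$ has constant sign. By (2),
$$
p_a-p_b=h+\sum_{w\notin X}\xi_w\,g_w^{ab}(X), \tag{12}
$$
where $h$ does not depend on $\xi$. As $\xi$ varies, the maximum and minimum of (12) differ by $\Sigma$. By (10), some choice of $(a,b,X,\xi)$ has $|p_a-p_b|\ge c\rho$. Applying (11) with $t=C+\log(1/\rho)$ gives the second pool in the theorem.

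*The best item.* Now set $\theta_a=\theta_b=+\infty$. For $v\in\{a,b\}$, define
$$
\ell_v=\mathbb E_u\big[e^{-u}\{(1-q_v-f_v)+e^{-\beta}q_v+e^{-\gamma}f_v\}\big].
$$
The expression in braces is a convex combination of $1,e^{-\beta},e^{-\gamma}$, so $0<\ell_v\le C$. Take $\kappa_m=\mathbb E[e^{-u}A(u)^m]/\mathbb E[e^{-u}]$ and $\kappa_m'=0$. By (2),
$$
\ell_a-\ell_b=h'+(e^{-\beta}-1)\,\mathbb E[e^{-u}]\sum_{w\notin X}\xi_w\,g_w^{ab}(X),
$$
where $h'$ does not depend on $\xi$. As before, after exchanging $a$ and $b$ if necessary, some choice has $\ell_b-\ell_a\ge c_1\rho$ for a constant $c_1>0$.

Replace every quality $\pm\infty$ by $\pm t$, where $t>0$, except that $\theta_b=t+\varepsilon$. Then $b$ leads every other item by at least $\varepsilon$. The bound $|\sigma(-s)-e^{-s}|\le e^{-2s}$, together with (11) and the finite exponential moments of $u$, gives
$$
\big|e^{\theta_v}(1-p_v)-\ell_v\big|\le Ce^{-t},\qquad v\in\{a,b\}.
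$$
Consequently,
$$
e^t(p_a-p_b)\ge e^{-\varepsilon}\ell_b-\ell_a-Ce^{-t}\ge c_1\rho-C\varepsilon-Ce^{-t}.
$$
This is positive for $\varepsilon=c\rho$ and $t=C'+\log(1/\rho)$, with $c$ small and $C'$ large. ∎

### B.4 Proof of Theorem 2(ii)

For a single order, regard $q_v$ as a polynomial in the $3V$ formal variables
$$
(A_i,\ B_i,\ B_i+D_i)\in[-\tau,\tau]\times[0,1]^2,\qquad 1\le i\le V.
$$
It is affine in each variable and bounded in modulus by $1/(1-\tau)$. Hence the maximum of $|q_v(\mu)-q_v(U)|$ over this box occurs at one of its $8^V$ vertices.

Hoeffding's inequality and a union bound show that, with probability at least $1-e^{-V}$,
$$
|q_v(\mu)-q_v(U)|+|f_v-1/V|\le C\sqrt{V/N}
$$
for all $v$, $\theta$ and $u$. Since $|A|,|D|\le C\sigma'$, formula (2) then gives
$$
|p_v(\mu)-p_v(U)|\le C\sqrt{V/N}\,G'(\theta_v).
$$

Let $\varepsilon=\theta_a-\theta_b>0$ and $M=\max\{G'(\theta_a),G'(\theta_b)\}$. Then $G(\theta_a)-G(\theta_b)\ge(1-e^{-\varepsilon})M$, and Proposition 1 yields
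$$
p_a(\mu)-p_b(\mu)\ge\big\{c(1-e^{-\varepsilon})-C\sqrt{V/N}\big\}M.
$$
This proves the claim when $V/N$ is below a small constant.

Otherwise $\rho$ is bounded below, and it suffices to treat $\varepsilon>|\beta|+|\gamma|$. Under any schedule we then have
$$
p_a\ge G(\theta_a+\min\{0,\beta,\gamma\})>G(\theta_b+\max\{0,\beta,\gamma\})\ge p_b. \qquad ∎
$$

### B.5 Proof of Theorem 3

Draw the random pool of Section B.3, with $\theta_a=\theta_b=0$, independently of $\mu$. For each realized schedule, (12) and the Cauchy–Schwarz inequality give
$$
\mathbb E_\xi(p_a-p_b)^2\ge\frac14\sum_{w\notin X}g_w^{ab}(X)^2\ge\frac{\Sigma^2}{4V}.
$$
By (10) and Jensen's inequality, the average over $(a,b,X)$ is at least $c\rho^2/V=c/N$.

Now average over $\mu$. Some fixed $(a,b,X,\xi)$ must satisfy $\mathbb E_\mu(p_a-p_b)^2\ge c/N$. By (11), this persists, with a smaller $c$, when infinite qualities are replaced by $\pm(C+\frac12\log N)$. Finally, $\theta_a=\theta_b$ and exchangeability give $\mathbb E_\mu(p_a-p_b)=0$. ∎

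## C Proof for Section 5 (deeper memory)

**Lower bound in Theorem 4.** Put $x_i=e^{\theta_i}$. The function $p_v^0$ is rational in $x$, analytic at $x=0$, and divisible by $x_v$. For $v\notin T$, let $\eta(T,v)$ be its Taylor coefficient at $x_v\prod_{i\in T}x_i$.

Set $x_a=x_b$ in Lemma 1 and compare the terms of first order in this common variable. This gives $\eta(T,a)=\eta(T,b)$ whenever $a,b\notin T$. Write $\eta(T)$ for the common value.

We next compute the corresponding coefficient $\eta_\pi(T,v)$ for one order, identifying items with their slots. It is zero unless all of $T$ precedes $v$. In that case set $x_i=0$ outside $T\cup\{v\}$, so that those items are rejected. Use $\sigma(\theta_i+s)=x_ie^s+O(x_i^2)$ and sum over the ratings $y$ on $T$. The result is
$$
\eta_\pi(T,v)=e^{\gamma\mathbf 1\{1\in T\cup\{v\}\}}\sum_{y\in\{0,1\}^T}\prod_{j\in T}(2y_j-1)e^{y_js_j}
=e^{\gamma\mathbf 1\{1\in T\cup\{v\}\}}\prod_{j\in T}(e^{s_j}-1),
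$$
where $s_j$ is the sum of $\beta_{i-j}$ over $i\in T\cup\{v\}$ with $1\le i-j\le K$.

A factor $e^{s_j}-1$ vanishes exactly when this sum is empty. Otherwise it has the common sign of the $\beta_l$ and modulus in $[1/C_0,C_0]$, for a constant $C_0\ge1$. Different orders therefore cannot cancel:
$$
|\eta(T)|=\sum_\pi\mu(\pi)\,|\eta_\pi(T,v)|\qquad(v\notin T). \tag{13}
$$

Let $|T|=r$ with $1\le r\le V-1$, and let $b$ be the last element of $T$ in $\pi$. At most $K$ choices of $v$ give $\eta_\pi(T,v)\ne0$. For each such $v$, compare this product with $\eta_\pi(T\setminus\{b\},b)$. There is one additional factor, indexed by $b$. At most $K-1$ other factors change, and these are nonzero in both products because their indices lie within $K$ slots before $b$. Hence
$$
\sum_{v\notin T}|\eta_\pi(T,v)|\le C\sum_{b\in T}|\eta_\pi(T\setminus\{b\},b)|.
$$
Averaging over $\pi$ and using (13) gives $(V-r)|\eta(T)|\le C\sum_{b\in T}|\eta(T\setminus\{b\})|$. Since $|\eta(\varnothing)|\le e^{|\gamma|}$, induction yields
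$$
|\eta(T)|\le e^{|\gamma|}C^r\Big/\binom{V-1}{r}.
$$

Some order has weight at least $1/|\mu|$. Let $T$ be its first $r$ items and $v$ the next item. Then (13) gives $|\eta(T)|\ge e^{-|\gamma|}C_0^{-r}/|\mu|$. Combining the two bounds, for a constant $C_1\ge1$,
$$
|\mu|\ge e^{-2|\gamma|}\Big(\frac{V-1}{C_1r}\Big)^r.
$$
The choice $r=\lfloor(V-1)/(2C_1)\rfloor$ proves the lower bound for large $V$.

**Upper bound in Theorem 4.** Apart from $u$, the shift added to an item's quality in (1) takes at most $2^K+1$ values $s$. Given $u$ and the order, each acceptance probability is a polynomial in the quantities $\sigma(\theta_i+s+u)$, with at most one factor from each item in any monomial. Its coefficients do not depend on $\theta$ or $u$.

The $V$ polynomials have at most $V(2^K+2)^V$ coefficients in total. By Carathéodory's theorem, their averages under $U$ are reproduced by a schedule with at most $V(2^K+2)^V+1$ orders. By Proposition 1, this schedule ranks every pool correctly. ∎
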